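# The Useful Information in Data Is Capacity Plus a Local Exponential Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every class of memoryless sources on a finite alphabet, how long the first part of a two-part code must be if the second part is to carry almost no information about the source. Up to polylogarithmic factors in the length, the sample size and the tolerance, the answer is a sum of two terms. One is the capacity of the class. The other is the least size of an exponential family, chosen from the data, that fits the source outside a rare set. No smoothness, convexity or finite parametrization is assumed.

The normalized maximum likelihood complexity, which Rissanen proposed as the measure of useful information, can be much too small. For bounded monotone distributions it is $O(n^{1/3}\ln n)$, while the useful information is $n^{2/3}$ up to logarithms. For distributions of bounded variation the complexity obeys the same bound, and the useful information is $n$ up to logarithms.

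**Index Terms** - approximate sufficiency, capacity, Darmois-Koopman-Pitman theorem, *MDL*-principle, two-part codes, useful information

## 1 Introduction

The question studied here is how much of a data sequence must be kept so that the rest tells nothing about which model in a class generated it. Rissanen, [13], proposed an answer in terms of Shtarkov's normalized maximum likelihood (*NML*) distribution, [15]. He split its code length into the negative maximized log likelihood and the term

$$\ln C_n=\ln\sum_{x^n}\sup_\theta\prod_i f_\theta(x_i),\tag{1}$$

and read the former as noise and the latter as useful information. We take the requirement behind this proposal literally. We ask for the length $U_n$ of the shortest statistic given which the law of the data is nearly the same under all the models. This is approximate sufficiency in the conditional sense of Le Cam, [9].

By the theorem of Darmois, Koopman and Pitman, [5], [8], [12], a regular class has an exactly sufficient statistic of fixed dimension only if it is an exponential family. Approximate sufficiency is less demanding. Hayashi and Tan, [7], who ask only that the law of the data be reproduced from the statistic, showed that for smooth $k$-parameter classes the length is $\frac k2\ln n$ to first order, in agreement with (1). For a fixed prior the problem is a case of the information bottleneck, [17], and the same leading term appears in [2]. These rates concern finite dimensional models, and we know of no characterization for general classes.

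We prove that for every memoryless class

$$U_n\approx K_n+d_n,\tag{2}$$

in the sense of Theorems 1 and 2. Here $K_n$ is the minmax mean redundancy, or capacity, and $d_n$ is the size of the smallest exponential family that can be fitted around the source after the data have been seen.

The lower bound says that any short sufficient statistic, however it is computed, yields such a family. The upper bound faces a different difficulty. The family may depend on the data in an arbitrary way, so that merely naming it could cost as much as the data. We show that it can always be replaced by a slightly larger one whose name costs about the capacity. In Section 5 we evaluate (2) for two classes in which $d_n$ far exceeds (1).

## 2 Codes and Charts

Let $\mathcal M=\{f_\theta\}$ be any set of distributions on a finite alphabet $A$, and let $P_\theta$ be the law of an iid sample from $f_\theta$. We compare two sample sizes $n\le N$, and fix $\Lambda\ge1$ such that

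$$f_\theta(x)\ge e^{-\Lambda}\ \text{ for all }\theta,x,\qquad N\le e^\Lambda.\tag{3}$$

Then $|A|\le e^\Lambda$. Any class is brought to this form by mixing in the uniform distribution with weight $N^{-2}$. This moves the law of the sample by at most $1/N$ in total variation, and gives $\Lambda=\ln(N^2|A|)$. For real data recorded at finite precision, $\Lambda$ is of the order of $\ln N$ plus the number of digits per observation.

Logarithms are natural, $\|\cdot\|$ is the total variation distance, and $h^2(f,g)=\sum_x(\sqrt{f(x)}-\sqrt{g(x)})^2$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

A *code* consists of a statistic $T$ of $X^n$, possibly randomized, and a conditional distribution $Q(x^n|t)$ that does not depend on $\theta$. Its error at $\theta$ is

$$E_\theta\|P_\theta(\cdot|T)-Q(\cdot|T)\|.\tag{4}$$

The *useful information* $U_n(\epsilon)$ is the logarithm of the least number of values of $T$ among the codes with error at most $\epsilon$ at every $\theta$. The capacity is $K_n=\min_q\sup_\theta D(f_\theta^n\|q)$. It satisfies $K_n\le\ln C_n$ and $K_N\le\lceil N/n\rceil K_n$.

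A *chart* is a triple $(p,V,S)$, where $p$ is a distribution on $A$, $V$ is a linear space of functions on $A$, and $S\subset A$. It stands for the exponential family $\{pe^v:v\in V\}$, with the symbols in $S$ exempt. Put $\psi(r)=\min(1,r^2)$. Relative to a model $f$, define

$$\mathrm{size}_n=\dim V+n\,p(S)+n\,h^2(f,p),\tag{5}$$

$$\mathrm{misfit}_n=\inf_{v\in V}\ n\sum_{x\notin S}\Big\{p(x)\,\psi\Big(\ln\frac{f(x)}{p(x)}-v(x)\Big)+\big(f(x)-4p(x)\big)^+\Big\}.\tag{6}$$

The last term accounts for mass of $f$ that the weights $p(x)$ would overlook. The chart is $(k,\epsilon)$-*good* for $f$ if its size is at most $k$ and its misfit at most $\epsilon$. The *local exponential dimension* $d_n(\epsilon)$ is the infimum of the $k$ for which some randomized rule assigns to $X^n$ a chart that is $(k,\epsilon)$-good for $f_\theta$ with $P_\theta$-probability at least $1-\epsilon$, for every $\theta$. No code length enters this definition.

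**Example:** In a smooth parametric class, let $p$ be the fitted model, let $V$ be the span of its scores, and let $S$ be empty. The dimension $d_n(\epsilon)$ then stays bounded, however curved the class is. For the uniform distributions on $\{1,\dots,\theta\}$, take $p$ to be the fitted model, $V$ the constants, and $S$ the symbols above the largest observation.

We use three standard facts. For members of $\mathcal M$, by [4],

$$h^2(f,g)\le D(f\|g)\le C\Lambda h^2(f,g).\tag{7}$$

For any two distributions and any $B\subset A$,

$$f(B)\le2g(B)+2h^2(f,g),\qquad g\{x:f(x)/g(x)\notin[\tfrac12,2]\}\le Ch^2(f,g).\tag{8}$$

Finally, if $\theta$ has a prior and $\theta'$ is drawn from the posterior given at least $n$ symbols, then

$$E\,n\,h^2(f_\theta,f_{\theta'})\le4K_n.\tag{9}$$

Indeed, the mean squared Hellinger distance of either model from the predictive distribution after $j$ symbols is at most $I(\theta;X_{j+1}|X^j)$. These numbers are nonincreasing in $j$, and the first $n$ of them sum to at most $K_n$.

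All priors $\pi$ below have finite support. The *defect* of a statistic under $\pi$ is

$$\Delta(T)=E\|P_\theta(\cdot|T)-P(\cdot|T)\|=E\|\pi(\cdot|X)-\pi(\cdot|T)\|,$$

where $P$ is the mixture law. Both expressions equal the distance of the law of $(\theta,X,T)$ from the law that makes $\theta$ and $X$ independent given $T$. By the triangle inequality, replacing $P(\cdot|T)$ or $\pi(\cdot|T)$ by another kernel reduces the corresponding expression by at most a factor of two. In particular, appending a further statistic to $T$ at most doubles the defect.

**Lemma 1** *(i) Suppose that for every prior some rule gives from $X^N$ a $(k,\epsilon/2)$-good chart with mean probability at least $1-\epsilon/2$. Then $d_N(\epsilon)\le k+1$.*

*(ii) Suppose that for every prior some statistic has $I(X^N;T)\le R$ and $\Delta(T)\le\eta^2\le1$. Then $U_N(14\eta)\le C(R+\Lambda)/\eta$.*

The proof is in Appendix A.

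Both main theorems use the conditions

$$0<\epsilon\le\tfrac12,\qquad L=N/n\ge C_0\Lambda/\epsilon,\qquad\delta=L^{-a}.\tag{10}$$

Here $a$ is a sufficiently large absolute constant, and $C_0$ is a sufficiently large constant chosen after $a$. In the proofs a quantity is called *negligible* if it is at most $L^C\delta^c$, with $c,C$ independent of $a$. By the choice of $C_0$, this includes $e^{C\Lambda-cL}$. Since $\epsilon\ge1/L$, the choice of $a$ makes each negligible quantity that we meet smaller than $\epsilon^2/200$.

## 3 Lower Bound

We need two lemmas, proved in Appendix A. Call a list of vectors $\eta$-*independent* if each is at distance at least $\eta$ from the span of the others.

**Lemma 2** *Let $w_1,\dots,w_q\in R^n$ be $\eta$-independent.*

*(i) If they all lie within $\eta/4$ of a subspace $W$, then $q\le3\dim W$.*

*(ii) There is an absolute $c_0>0$ with the following property. Fix numbers $\alpha_j$, and let $\sigma$ be uniform on $\{-1,1\}^n$. The probability that some $\beta$ satisfies $|\langle w_j,\sigma\rangle-\alpha_j-\beta|\le c_0\eta$ for at least $(1-c_0)q$ indices $j$ is at most $Ce^{-c_0q}$.*

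The second lemma turns a fit on a sample into a fit on the alphabet. Let $Z_1,\dots,Z_n$ be iid with law $p$. For a function $u$ on $A$, put either $\bar u=(u(Z_i))_{i\le n}$ or, with a fixed string $y^n$, $\bar u=(u(Z_i)-u(y_i))_{i\le n}$. Write $\bar V=\{\bar v:v\in V\}$.

**Lemma 3** *Let $\dim V\le m$. From $Z^n$ and an independent random index one can construct a set $S$ with $E\,np(S)\le2m$, and for every $u$ a function $v_u$, such that*

$$E\min\Big\{1,\ n\sum_{x\notin S}p(x)\psi\big(u(x)-v_u(x)\big)\Big\}\le9E\,\psi\big(\mathrm{dist}(\bar u,\bar V)\big).\tag{11}$$

*With the first definition of $\bar u$, we have $v_u\in V$ and $|v_u|\le\sqrt n\max|u|$ outside $S$. With the second, $v_u$ is a member of $V$ plus a constant.*

**Theorem 1** *Under (3) and (10), every class $\mathcal M$ satisfies*

$$K_N+d_N(\epsilon)\le L^{2a}\big(U_n(\delta)+1\big).\tag{12}$$

**Proof:** Put $R=U_n(\delta)+1$. Fix a code $(T,Q)$ for $n$ symbols with at most $e^R$ values and error at most $\delta$.

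*The capacity.* We use a packing argument of the kind in [19]. Take a maximal set of models with pairwise $nh^2\ge r$, where $r=CR$ and $C$ is large. Suppose it contains $M=\lceil4e^R\rceil$ models. Maximum likelihood among these errs with probability at most $Me^{-r/2}\le1/4$. Applied to a string drawn from $Q(\cdot|T)$, it therefore succeeds with probability at least $1/2$. But no decision based on $T$ has mean success probability above $e^R/M\le1/4$.

So the maximal set has fewer than $M$ members. Their uniform mixture and (7) give $K_n\le C\Lambda R$, and hence $K_N\le CL\Lambda R$.

*The center of the chart.* Fix a prior, and cut the data into $\lfloor L\rfloor$ blocks of length $n$. Draw $\theta'$ from the posterior given the first block, and put $p=f_{\theta'}$.

Let $X$ be a later block and $T$ its statistic. Let $\mathcal F$ consist of $p$ and anything else computed from the earlier blocks. By convexity, (7) and (9), the conditional law of $X$ satisfies

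$$E\,D\big(P(\cdot|\mathcal F,T)\,\|\,p^n\big)\le I(X;T|\mathcal F)+E\,nD(f_\theta\|p)\le R_1,\tag{13}$$

where $R_1=C\Lambda^2R$.

*The space.* Let $X$ be the second block, and condition on $p$. Put $\eta=\sqrt\delta$ and $m=\lceil R_1/\delta\rceil$. Draw $\theta_0,\dots,\theta_m$ independently from $\pi(\cdot|T)$, and independently draw $Z^n$ from $p^n$. Define

$$u_j=\ln\frac{f_{\theta_j}}p,\qquad w_j=\big(u_j(Z_i)-u_j(X_i)\big)_{i\le n},\qquad\lambda_j=\ln\frac{\pi(\theta_j|X)}{\pi(\theta_j|T)}.$$

By Bayes' formula,

$$\lambda_j=\sum_iu_j(X_i)-\alpha(\theta_j,T)-\beta(X)\tag{14}$$

for some functions $\alpha$ and $\beta$. Also $E|e^{\lambda_j}-1|=2\Delta(T)\le4\delta$, so that $|\lambda_j|>c_0\eta/2$ has probability at most $C\eta$.

Let $\mathcal J$ be the set of $j$ for which $w_j$ is at distance at least $\eta$ from the span of the other $m$ vectors. Let $\mathcal E$ be the event that $|\mathcal J|\ge R_1/\eta$ and that $|\lambda_j|\le c_0\eta/2$ for at least $(1-c_0)|\mathcal J|$ of its members.

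Consider the reference law in which $X$ is replaced by an independent sample from $p^n$. Under it, the order within each pair $\{X_i,Z_i\}$ is given by an independent fair sign $\sigma_i$. The set $\mathcal J$ does not depend on the signs. The sum in (14) equals a constant minus $\frac12\langle w_j^0,\sigma\rangle$, where $w_j^0$ is the value of $w_j$ for one fixed order. By Lemma 2(ii), $\mathcal E$ has reference probability at most $Ce^{-c_0R_1/\eta}$.

We now average over $p$ as well. By (13), the true law has divergence at most $R_1$ from the reference law. Data processing then gives $P(\mathcal E)\le C\eta$. Outside $\mathcal E$, either $\mathcal J$ is small or a fraction $c_0$ of it has $|\lambda_j|>c_0\eta/2$. Hence, by exchangeability,

$$P(0\in\mathcal J)=\frac{E|\mathcal J|}{m+1}\le\frac{R_1}{\eta m}+P(\mathcal E)+\frac1{c_0}P\Big(|\lambda_0|>\frac{c_0\eta}2\Big)\le C\eta.$$

Apply Lemma 3 to the span of $u_1,\dots,u_m$, with $y^n=X$ and $u=u_0$. The right hand side of (11) has mean at most $C\eta$.

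Finally, replace $X$ in this construction by a string simulated from $P(\cdot|T)$. The true $\theta$ then has the same joint law with the construction as $\theta_0$ had. Adding the constants to the span, we obtain from the data a space $V$ and a set $S$ with $\dim V\le m+1$ and $E\,np(S)\le2m$. The first term of the misfit (6) for $f_\theta$ is negligible except with negligible probability.

*The excess mass.* It remains to enlarge $S$ until it covers nearly all the mass of $f_\theta$ where $f_\theta>4p$. For the current $S$, put

$$G_\theta=\{x\notin S:f_\theta(x)>4p(x)\},\qquad\xi=nf_\theta(G_\theta).$$

Take a new block $X$ with statistic $T$, and let $\mathcal F=(p,S)$. Define $\phi(x)=P(x\in G_\theta|\mathcal F,T)$, and write $p(\phi)$ for its mean under $p$. In any string $x^n$, *flag* positions in decreasing order of $\phi(x_i)$ until the sum of $\phi(x_i)$ over the remaining positions is at most $2np(\phi)$. Let $\nu$ be the number of flags.

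We first bound $\nu$ for fixed $\phi$ and a string with law $p^n$. For $1\le j\le n$, choose $\tau\ge0$ with $p\{\phi>\tau\}\le j/(2n)\le p\{\phi\ge\tau\}$. Then $np(\phi)\ge\tau j/2$. By Chernoff's bound, each of the events

$$\#\{i:\phi(x_i)>\tau\}>j,\qquad\sum_i\min(\phi(x_i),\tau)>2np(\phi)$$

has probability at most $e^{-j/6}$. Outside them $\nu\le j$. Thus $e^{c\nu}$ has bounded mean under $p^n$. The variational formula for the divergence and (13) now give $E\nu\le CR_1$ for the true block.

Let $\Phi$ count the unflagged positions whose symbols lie in $G_\theta$. A string $\tilde X$ drawn from $Q(\cdot|T)$ is independent of $\theta$ given $(\mathcal F,T)$. The flagging rule therefore gives

$$E\Phi(\tilde X)\le2E\,np(\phi)=2E\,np(G_\theta)\le\tfrac12E\xi.$$

Given $\theta$ and $\mathcal F$, the laws of $(T,X)$ and $(T,\tilde X)$ are within $\delta$ of each other. Moreover, $\Phi(X)$ is bounded by a binomial variable with mean $\xi$. Coupling and the Cauchy-Schwarz inequality yield

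$$E\Phi(X)\le\tfrac12E\xi+\sqrt\delta\,(E\xi+1)\le\tfrac34E\xi+\sqrt\delta.\tag{15}$$

Write $T$ as a function of $X$ and an independent seed, and choose a position $i$ uniformly. Let $S'$ be the set of symbols $x$ such that position $i$ would be flagged if $X_i$ were changed to $x$, with $T$ recomputed from the same seed. This set does not depend on $X_i$. Therefore

$$E\,nf_\theta(S')=E\nu\le CR_1,\qquad E\,nf_\theta(G_\theta\setminus S')=E\Phi(X).$$

Replace $S$ by $S\cup S'$, and repeat with each remaining block. By (15), we end with $E\xi\le n(3/4)^{L-3}+4\sqrt\delta$, which is negligible.

Passing from $n$ to $N$ multiplies the misfit by $L$. The final chart thus has $\mathrm{misfit}_N\le\epsilon/2$ except with negligible probability. By (8) and (9), $E\,\mathrm{size}_N\le L^CR/\delta$. Markov's inequality and Lemma 1(i) complete the proof.

## 4 Upper Bound

The next lemma is what makes a chart cheap to name. A vector that is close to several independent copies of a random subspace must be close to a subspace that is not random.

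**Lemma 4** *Let $H_1,\dots,H_b$ be iid random subspaces of $R^n$ with mean dimension $k$. For each integer $s\ge1$ there is a nonrandom subspace $W$ with $\dim W\le4sk$ such that, except with probability $sne^{-b/128}$, all $w\in R^n$ satisfy*

$$\mathrm{dist}(w,W)\le\max\Big\{2\max_l\mathrm{dist}(w,H_l),\ (3/4)^{s/2}|w|\Big\}.$$

**Proof:** Start with $W_0=\{0\}$. Given $W_j$, let $\Pi_l$ be the orthogonal projection on $(W_j+H_l)\cap W_j^\perp$, and let $\Sigma=E\Pi_l$. Form $W_{j+1}$ by adding to $W_j$ the eigenvectors of $\Sigma$ with eigenvalue above $1/4$. Since $\mathrm{tr}\,\Sigma\le k$, this adds at most $4k$ dimensions. Put $W=W_s$.

The matrix Hoeffding inequality, Theorem 1.3 of [18], applies to a sum of $b$ independent centered symmetric $n\times n$ matrices of norm at most 1. It states that the largest eigenvalue exceeds $t$ with probability at most $ne^{-t^2/(8b)}$. So, except with the stated probability, $b^{-1}\sum_l\Pi_l\preceq\Sigma+\frac14I$ at all $s$ steps.

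Let $r_j$ be the component of $w$ orthogonal to $W_j$, and suppose that $|r_j|\ge2\max_l\mathrm{dist}(w,H_l)$. Then for every $l$,

$$|\Pi_lr_j|^2=|r_j|^2-\mathrm{dist}(w,W_j+H_l)^2\ge\tfrac34|r_j|^2.$$

Hence $\langle r_j,\Sigma r_j\rangle\ge\frac12|r_j|^2$. The added eigenvectors must then carry at least a quarter of $|r_j|^2$, so that $|r_{j+1}|^2\le\frac34|r_j|^2$. This proves the lemma.

Conditioning on the natural statistics of a chart makes the symbols dependent. The following lemma restores as much of their independence as we need, at a small cost in information. It is related to the decompositions in [1] and [6], and its proof uses the optimality condition for log-optimal portfolios, [3].

**Lemma 5** *Let $Y$ have law $Q$ on $A^M$, and let $p\ge e^{-\Lambda}$ be a distribution on $A$. There is a finitely valued randomized statistic $\Gamma$ of $Y$, with $I(Y;\Gamma)\le2\Lambda D(Q\|p^M)$, that has the following property. Each value $\gamma$ determines a set $B$ of positions, the symbols of $Y$ in $B$, and a distribution $g\le4p$. With $M'=M-|B|$, every function $\phi$ satisfies*

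$$E\Big[\exp\tfrac12\sum_{i\notin B}\phi(Y_i)\,\Big|\,\gamma\Big]\le g(e^\phi)^{M'/2},\qquad E\Big[\sum_{i\notin B}\phi(Y_i)\,\Big|\,\gamma\Big]=M'g(\phi).\tag{16}$$

**Proof:** For $\gamma=(B,z_B,g)$, where $g$ is any distribution, put

$$F_\gamma(y)=\prod_{i\in B}\frac{1\{y_i=z_i\}}{2p(z_i)}\ \prod_{i\notin B}\sqrt{\frac{g(y_i)}{p(y_i)}}.$$

These functions form a compact set containing the constant 1. Let the finite mixture $F=\sum w_\gamma F_\gamma$ maximize $E_Q\ln F$ over their convex hull. Then $E_Q\ln F\ge0$. Also $E_Q(F_\gamma/F)\le1$ for every $\gamma$, with equality when $w_\gamma>0$.

Given $y$, let $\Gamma=\gamma$ with probability $w_\gamma F_\gamma(y)/F(y)$. The conditional law of $Y$ is then $QF_\gamma/F$, and so

$$E[F_{\gamma'}(Y)/F_\gamma(Y)\,|\,\gamma]\le1\quad\text{for all }\gamma'.$$

Changing $g$ to $ge^\phi/g(e^\phi)$ gives the first part of (16). Differentiation at $\phi=0$ gives the second, which says that $g$ is the average of the marginals outside $B$. Moving a position $i$ into $B$, with symbol $x$, gives $P(Y_i=x|\gamma)\le2\sqrt{p(x)g(x)}$. Averaging over $i\notin B$ shows that $g\le4p$. If $M'=0$, we take $g=p$.

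Put $\alpha=E\sum_{i\notin B}\ln(g(Y_i)/p(Y_i))$, $\beta=E\sum_{i\in B}\ln(1/p(Y_i))$ and $\nu=E|B|$. Then $\alpha\ge0$ by (16), and $\beta\le\Lambda\nu$. We have

$$I(Y;\Gamma)=E\ln(F_\Gamma/F)\le\alpha/2+\beta-\nu\ln2,$$

$$\alpha+\beta\le E\,D\big(P(\cdot|\Gamma)\|p^M\big)=I(Y;\Gamma)+D(Q\|p^M).$$

Together these give $\alpha/2+\nu\ln2\le D(Q\|p^M)$. Substitution in the first inequality proves the bound on $I(Y;\Gamma)$.

The last lemma is proved in Appendix A.

**Lemma 6** *Let $P$ be a law of $(\theta,y)$ on a finite set, and let $P_\times$ be the product of its marginals. Suppose that $P=\alpha(\theta)\beta(y)e^{\rho(\theta,y)}P_\times$ on a set $G$, with $\alpha,\beta>0$, and that*

$$P(G^c)+P_\times(G^c)+E_\times\big(|e^\rho-1|1_G\big)\le\xi.$$

*Then $\|P-P_\times\|\le C\xi^{1/4}$.*

**Theorem 2** *Under (3) and (10), every class $\mathcal M$ satisfies*

$$U_N(\epsilon)\le L^{2a}\big(K_n+d_n(\delta)+1\big).\tag{17}$$

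**Proof:** Put $k=K_n+d_n(\delta)+1$, and fix a prior. Split the data into halves of lengths $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Each half will supply the chart for the other, a device familiar from asymptotic equivalence, [11].

*A chart with a short name.* Take $b=\lfloor L/3\rfloor$ blocks of length $n$ from the first half. From each compute a chart $(p_l,V_l,S_l)$, by a rule that gives a $(k,\delta)$-good chart with probability at least $1-\delta$. Draw $\theta'$ from the posterior given these blocks, and put $p=f_{\theta'}$ and $u_\theta=\ln(f_\theta/p)$.

The blocks have the same joint law with $\theta'$ as with $\theta$. Hence the charts are iid given $\theta'$. Except with probability $2L\delta$, they are all good for both models.

If chart $l$ is good for $f_{\theta'}$, enlarge $S_l$ by the symbols where $p_l/p\notin[\frac12,2]$. Otherwise put $V_l=\{0\}$ and $S_l=\emptyset$. The pairs $(V_l,S_l)$ remain iid given $\theta'$, and by (8) they always satisfy $\dim V_l+np(S_l)\le Ck$. When chart $l$ is good for both models, subtracting the two fits gives

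$$\inf_{v\in V_l}n\sum_{x\notin S_l}p\,\psi(u_\theta-v)\le8\delta,\qquad n\sum_{x\notin S_l}(f_\theta-8p)^+\le\delta.\tag{18}$$

Let $S^*=\{x:P(x\in S_1|\theta')\ge\frac12\}$, so that $np(S^*)\le Ck$. Except with probability $|A|2^{-b}$, each symbol outside $S^*$ lies outside some $S_l$. Hence, except with negligible probability,

$$n\sum_{x\notin S^*}(f_\theta-8p)^+\le L\delta.\tag{19}$$

Next draw $Z^n$ from $p^n$, and write $\bar u=(u(Z_i))_{i\le n}$. Let $H_l$ be spanned by $\bar V_l$ and the coordinate vectors of the positions with $Z_i\in S_l$. These spaces are iid given $(\theta',Z^n)$, and $E\dim H_l\le Ck$.

Put $\eta=\delta^{1/4}$. By (18) and Markov's inequality, $\bar u_\theta$ is within $\eta$ of every $H_l$, except with negligible probability. Also $|\bar u_\theta|\le\Lambda\sqrt n$. Lemma 4 with $s=\lceil L\rceil$ gives a space $W=W(\theta',Z^n)$ with $E\dim W\le CLk$ such that, except with negligible probability,

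$$\mathrm{dist}(\bar u_\theta,W)\le2\eta.$$

The data no longer appear in this statement.

Let $m=\lceil Lk/\eta\rceil$ and $\theta_0=\theta$. Draw $\theta_1,\dots,\theta_m$ independently from the law of $\theta$ given $\theta'$. The vectors $\bar u_{\theta_j}$ are exchangeable given $(\theta',Z^n)$. By Lemma 2(i), at most $3\dim W$ of them are both within $2\eta$ of $W$ and at least $8\eta$ from the span of the others. So, with $V$ the span of $u_{\theta_1},\dots,u_{\theta_m}$, the event $\mathrm{dist}(\bar u_\theta,\bar V)\ge8\eta$ has negligible probability.

Apply Lemma 3, and let $S$ be the union of the resulting set and $S^*$. Let $J$ consist of $\theta'$, $\theta_1,\dots,\theta_m$, $Z^n$ and the index used in that lemma. It depends on the data only through $\theta'$. Its mutual information with the first half is therefore at most $bK_n\le Lk$.

The variable $J$ determines $p$, $V$ and $S$, with $\dim V\le m$ and $E\,np(S)\le Cm$. For each $\theta$ it also determines $v_\theta\in V$, with $|v_\theta|\le\Lambda\sqrt n$ outside $S$. Put $r_\theta=(u_\theta-v_\theta)1_{S^c}$. By (11) and (19), there is a negligible $\zeta$ such that

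$$N\sum_x\big(p(x)+f_\theta(x)\big)\psi(r_\theta(x))\le\zeta\tag{20}$$

holds except with probability $\zeta$.

*Encoding the other half.* Condition on $J$, and let $Y$ be the second half, of length $M$. Give the restrictions of the members of $V$ to $S^c$ the maximum norm. By Auerbach's lemma, this space has a basis $\phi_j$ of unit vectors in which all coefficients of a vector are bounded by its norm.

Let $T_0$ record the positions and symbols of $Y$ that fall in $S$, together with the sums $\sum_{Y_i\notin S}\phi_j(Y_i)$ rounded to multiples of $\delta/(|A|\Lambda\sqrt n)$. Then $T_0$ determines $\sum_{Y_i\notin S}v_\theta(Y_i)$ to within $\delta$, for every $\theta$. Each rounded sum and each recorded symbol costs at most $CL$ nats. By (8) and (9), $H(T_0|J)\le L^Cm$.

Apply Lemma 5 to the law of $Y$ given $(J,T_0)$. As in (13), its mean divergence from $p^M$ is at most $H(T_0|J)+E\,MD(f_\theta\|p)\le L^Cm$. Thus $T_1=(T_0,\Gamma)$ satisfies

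$$I(Y;T_1|J)\le L^Cm.\tag{21}$$

Fix a value of $(J,T_1)$, and let $P$ be the conditional law of $(\theta,Y)$. Let $G$ be the set where (20) holds and $|r_\theta(y_i)|\le1$ for all $i\notin B$. Put $r^\circ_\theta=r_\theta1\{|r_\theta|\le1\}$.

The variables $\theta$ and $y$ interact in $P$ only through the factor $\exp\sum_iu_\theta(y_i)$. On the support of $P$, the difference $\sum_iu_\theta(y_i)-\sum_{i\notin B}r_\theta(y_i)$ is within $\delta$ of a function of $\theta$ alone. Hence $P$ has the form required in Lemma 6, with $\rho$ within $\delta$ of

$$\rho^\circ=\sum_{i\notin B}r^\circ_\theta(y_i)-M'g(r^\circ_\theta).$$

Suppose that $\theta$ satisfies (20), and that $Y$ is independent of it. By (16) and $g\le4p$, the probability that $|r_\theta(Y_i)|>1$ for some $i\notin B$ is at most $4\zeta$. Also $E\rho^\circ=0$, and the choice $\phi=4r^\circ_\theta$ in (16) gives

$$Ee^{2\rho^\circ}\le\exp\big(CM'g((r^\circ_\theta)^2)\big)\le e^{C\zeta}.$$

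Since $Ee^{\rho^\circ}\ge1$, it follows that $E(e^{\rho^\circ}-1)^2\le C\zeta$.

Under the true law, $Y$ is iid from $f_\theta$ given $(\theta,J)$. By (20), the mean of $P(G^c)$ over $(J,T_1)$ is therefore at most $2\zeta$. So the quantity $\xi$ in Lemma 6 has negligible mean. By concavity, the defect of $T_1$ under the prior $\pi(\cdot|J)$ has negligible mean as well.

*Joining the halves.* Construct $J'$ from the second half and $T_1'$ from the first in the same way, and let $T=(J,J',T_1,T_1')$. The probability of a value of $T$ given the data is the product of a factor depending on the first half and a factor depending on the second. So the halves are independent given $(\theta,T)$, and the law of $Y$ is its law given $(\theta,J,T_1,J')$.

Appending $J'$, which is a statistic of $Y$, at most doubles the defect of $T_1$. The same holds for the other half. Taking the product of the two kernels that do not involve $\theta$, we see that $\Delta(T)$ is negligible.

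Finally, compare the conditional law of $T$ with $P(j)P(j')P(t_1|j)P(t_1'|j')$. By (21) and the bound for $J$, this gives $I(X^N;T)\le L^Ck\delta^{-1/4}$. Lemma 1(ii), with $\epsilon/14$ in place of $\eta$, proves (17).

**Discussion.** When the alphabet is polynomial in $N$ and $1/\epsilon$ is polylogarithmic, $L$ can be taken polylogarithmic. The two theorems then give (2), with constants that do not depend on the class. They also show that one form of code is universal to this accuracy. It names an exponential family generated by a few models of the class, and records the rounded natural statistics and the rare symbols. It then adds the refinement of Lemma 5 and is quantized as in Lemma 1.

We have not optimized $a$, and we make no claim about the cost of computing the codes. The comparison is between the sample sizes $n$ and $Ln$, so it does not locate abrupt changes of $U_n$ within such a range. Theorem 2 also covers the weaker variational criterion of [7], while Theorem 1 is proved only for (4).

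## 5 Complexity Versus Information

Since $K_n\le\ln C_n$, Theorem 2 supports Rissanen's measure as an upper bound, up to logarithms, whenever $d_n$ is of no larger order than $\ln C_n$. This covers the smooth parametric classes that he considered. By Theorem 1, the measure fails when $d_n$ is much larger, and this happens in familiar classes.

Take $A=\{1,\dots,n\}$, which corresponds to observations on the unit interval recorded to precision $1/n$. Let $\mathcal M_{\rm bv}$ consist of the distributions with

$$\tfrac12\le nf(x)\le2,\qquad\sum_xn|f(x+1)-f(x)|\le2,$$

and let $\mathcal M_{\rm mon}$ consist of its nonincreasing members.

**Theorem 3** *For both classes, $\ln C_n=O(n^{1/3}\ln n)$. Let $\epsilon_n=(\ln n)^{-s}$, with any fixed $s>a$. Then, up to factors bounded by powers of $\ln n$,*

$$U_n(\epsilon_n)\approx n^{2/3}\ \text{ for }\mathcal M_{\rm mon},\qquad U_n(\epsilon_n)\approx n\ \text{ for }\mathcal M_{\rm bv}.$$

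The proof is in Appendix B.

The exponent $2/3$ has a simple origin. The data confine a monotone distribution to about $n^{1/3}$ boxes, and (1) essentially counts these. Inside each box there may be a step whose position the data do not resolve. The evidence about that position is weak, but it is not noise. To lose little in all the boxes together, one must keep about $n^{1/3}$ numbers in each. The capacity in (2) thus measures how much the data reveal about the model, while the dimension measures how many numbers are needed to hold that evidence.

### Appendix A.

Proof of Lemma 1. The size and the misfit are uniformly continuous in $\ln f$, uniformly over the charts. Part (i) follows by applying the minimax theorem on a sufficiently fine finite net of $\mathcal M$.

For (ii), call $t$ close to a data string $x$ if $\|\pi(\cdot|x)-\pi(\cdot|t)\|\le\eta$. By Markov's inequality, outside a set of strings of probability $3\eta$, the value $T$ is close to $x$ with conditional probability at least $1/2$, and $D(P_{T|x}\|P_T)\le R/\eta$. For such $x$, data processing shows that the close values have $P_T$-probability at least $\frac14e^{-2R/\eta}$.

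By random selection, some list of $\lceil4e^{2R/\eta}/\eta\rceil$ values contains one close to $X$ except with probability $4\eta$. Its position in the list is a statistic with defect at most $10\eta$.

Now take a net of $\mathcal M$ with accuracy $\eta$ for the law of $X^N$, having at most $M=(CN|A|/\eta)^{|A|}$ members. By the minimax theorem, a mixture of the codes just found has error at most $11\eta$ at each member. As in [10], Hoeffding's inequality reduces it to a uniform mixture of $C\eta^{-2}\ln M$ codes with error at most $12\eta$. Including the index of the code in the statistic costs at most $C\Lambda/\eta$. The error (4) is 2-Lipschitz in the law of the data, so it is at most $14\eta$ on all of $\mathcal M$.

Proof of Lemma 2. Let $s_i$ be the singular values of the matrix whose rows are the $w_j$. The negative second moment identity, [16], states that $\sum s_i^{-2}$ equals the sum of the inverse squared distances of the rows from the span of the others. This is at most $q/\eta^2$, so at least half of the $s_i^2$ are at least $\eta^2/2$.

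In case (i), the matrix is within squared Frobenius distance $q\eta^2/16$ of a matrix of rank at most $\dim W$. Thus $(q/2-\dim W)\eta^2/2\le q\eta^2/16$, which gives the claim.

For (ii), we may assume that $q$ is large. Fix $q'=\lceil(1-c_0)q\rceil$ rows, which form a matrix $\Omega$ and are again $\eta$-independent. There is a space $F$ of dimension at least $q'/2-1$, orthogonal to $(1,\dots,1)$, on which $|\Omega^{\top}e|\ge\eta|e|/\sqrt2$. If the inequalities of the lemma hold for these rows, then for all $e\in F$,

$$|\langle\Omega^{\top}e,\sigma\rangle-\langle e,\alpha\rangle|\le c_0\sqrt{2q}\,|\Omega^{\top}e|.$$

The projection of $\sigma$ on $\Omega^{\top}F$ is then within $c_0\sqrt{2q}$ of a fixed point.

By Corollary 2.4 of [14], an orthogonal projection of $\sigma$ of rank $r$ is at distance less than $\frac12\sqrt r$ from a fixed point with probability at most $2e^{-cr}$. There are at most $(e/c_0)^{c_0q}$ choices of rows. The union bound proves (ii) when $c_0$ is small enough.

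Proof of Lemma 3. Let $R=\mathrm{dist}(\bar u,\bar V)^2$. Let $v^{(i)}$ be a least squares fit with coordinate $i$ deleted, chosen as a function of the other $Z_j$. Let $R_i$ be its residual sum of squares, and $e_i$ its error at coordinate $i$. Let $h_i$ be the $i$th diagonal entry of the projection on $\bar V$. When $h_i<1$, the deletion formulas of linear regression state that the $i$th residual of the full fit is $(1-h_i)e_i$, and that $R=R_i+(1-h_i)e_i^2$. We claim that

$$\sum_i1\{h_i\le\tfrac12,\ R_i\le1\}\,\psi(e_i)\le8\min(1,R).\tag{22}$$

The sum is always at most $4R$, which settles the case $R\le2$. If $R>2$, each index that contributes has $(1-h_i)^2e_i^2>R/4$, so there are at most three of them.

Let $S_i$ be the set of values of $Z_i$ that make $h_i>1/2$. It depends only on the other $Z_j$. Choose $i$ uniformly and put $S=S_i$. Since $\sum h_i\le m$, we have $E\,np(S)\le2m$.

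Put $v_u=v^{(i)}$, adding the constant $u(y_i)-v^{(i)}(y_i)$ in the second case. Integrating each term of (22) over its own $Z_i$ gives

$$E\Big[1\{R_i\le1\}\,n\sum_{x\notin S}p\,\psi(u-v_u)\Big]\le8E\min(1,R).$$

Since $P(R_i>1)\le P(R>1)$, this proves (11).

In the first case, $h_i\le1/2$ implies $v(Z_i)^2\le\sum_{j\ne i}v(Z_j)^2$ for every $v\in V$. For $v=v^{(i)}$ the right hand side is at most $n\max u^2$, which gives the bound on $v_u$.

Proof of Lemma 6. We may assume that $\eta=\xi^{1/4}$ is positive and small. Let $G'=G\cap\{|\rho|\le\eta\}$. By Markov's inequality, both $P_\times(G'^c)$ and $E_\times(e^\rho1_{G\setminus G'})$ are at most $C\eta^3$.

Choose $\alpha^*$ with $P(\alpha>\alpha^*)\le\eta\le P(\alpha\ge\alpha^*)$, and choose $\beta^*$ likewise. The set $G'\cap\{\alpha\ge\alpha^*,\beta\ge\beta^*\}$ has $P_\times$-probability at least $\eta^2/2$, and its $P$-probability is at most 1. Hence $\alpha^*\beta^*\le C\eta^{-2}$, and

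$$P(G'^c)\le\xi+2\eta+C\alpha^*\beta^*\eta^3\le C\eta.$$

Draw $(\theta,y)$ and $(\theta',y')$ independently from $P$. Each crossed pair has law $P_\times$, so all four pairs lie in $G'$ except with probability $C\eta$. When they do,

$$P(\theta,y')P(\theta',y)\ge e^{-4\eta}P(\theta,y)P(\theta',y').$$

Exchanging $y$ and $y'$ therefore moves the law of the quadruple by at most $C\eta$. The marginal of the first pair changes from $P$ to $P_\times$, which proves the lemma.

### Appendix B.

Proof of Theorem 3. We take $n$ large. We use the fact that the empirical distribution function of $j$ observations has mean maximal deviation at most $C/\sqrt j$.

*The complexity.* Let $m=\lceil n^{1/3}\rceil$. For $f\in\mathcal M_{\rm bv}$, partition $A$ into at most $Cm$ intervals of length at most $n/m$, inside each of which $\ln f$ has variation at most $1/m$. Choose a distribution $f_0$, constant on these intervals, with $|\ln(f/f_0)|\le C/m$. A fixed list of $e^{Cm\ln n}$ partitions and distributions suffices for all $f$.

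Let $\kappa_j$ be the largest deviation of a count from its mean under $f_0$, over the initial segments of interval $j$. The mean of $\ln(f/f_0)$ under $f_0$ is nonpositive, so summation by parts gives

$$\sum_i\ln\frac{f(x_i)}{f_0(x_i)}\le\frac Cm\sum_j\kappa_j.$$

Under $f_0$ we have $E\kappa_j\le C\sqrt{n/m}$, and changing one symbol changes $\sum\kappa_j$ by at most 2. By the bounded differences inequality, the exponential of the right hand side has mean at most $\exp(C\sqrt{n/m}+Cn/m^2)$. Summing over the list gives $\ln C_n\le Cn^{1/3}\ln n$.

*The upper bounds.* For $\mathcal M_{\rm bv}$ we keep the data. For $\mathcal M_{\rm mon}$ we apply Theorem 2 to the sample sizes $n'$ and $n$, where $n/n'$ is a suitable polylogarithmic factor. Write $\ell$ for any quantity bounded by a power of $\ln n$.

Cut $A$ into $m$ nearly equal intervals. Except with probability $1/n$, the empirical estimates $\hat\mu_j$ of the averages of $nf$ on these intervals are all accurate to within a known $\tau=\ell/m$. Put $\hat\mu_0=2$ and $\hat\mu_{m+1}=1/2$. By monotonicity, on interval $j$ the function $nf$ lies in a known range of length $o_j=\hat\mu_{j-1}-\hat\mu_{j+1}+2\tau$. Here $o_j\le C$ and $\sum o_j\le\ell$.

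Let $p$ be any member of the class within these ranges. Then $f\le4p$ and $nh^2(f,p)\le\ell n^{2/3}$. Split interval $j$ into $\lceil ko_j\rceil$ nearly equal pieces, or into single symbols if there are fewer symbols than that. Let $V$ be spanned by $\ln p$ and the indicators of the pieces, and let $S$ be empty. Then $\dim V\le\ell k+m+1$, and by monotonicity the misfit is at most

$$C\sum_jo_j^2\,\frac{n/m}{ko_j}\le\frac{\ell n^{2/3}}k.$$

This is at most $\delta$ for some $k=\ell n^{2/3}$. Since $K_{n'}\le K_n\le\ln C_n$, Theorem 2 gives the claim.

*The lower bounds.* We apply Theorem 1 with a small absolute $\epsilon$, with $\Lambda=2\ln n$, $L=\lceil C_0\Lambda/\epsilon\rceil$ and $N=Ln$. Since $\epsilon_n\le L^{-a}$, it suffices to bound $d_N(\epsilon)$ from below.

Given a chart, let $S'=S\cup\{x:p(x)<1/(4n)\}$. Let $H\subset R^n$ be spanned by $V$, the constants, the function $\ln p$ restricted to the complement of $S'$, and the coordinate vectors of $S'$. If the chart is $(k,\epsilon)$-good for $f$ at sample size $N$, then (5), (6) and (8) give

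$$\dim H\le Ck+2,\qquad\mathrm{dist}(\ln f,H)^2\le4\epsilon/L.\tag{23}$$

For $\mathcal M_{\rm bv}$, put $t=1/(2\sqrt L)$. For $j\le n/2$, let $nf_j$ equal $1+t$ at $2j$, $1-t$ at $2j-1$, and 1 elsewhere. The chi-square divergence of the uniform law on $A^N$ from $f_j^N$ is bounded. So, with uniform data, the chart is good for $f_j$ except with probability $C\sqrt\epsilon$. Some chart is therefore good for half of the $f_j$.

The vectors $\ln(nf_j)$ are orthogonal and have squared length at least $1/(4L)$. By (23), this forces $\dim H\ge cn$. Hence $d_N(\epsilon)\ge cn$.

For $\mathcal M_{\rm mon}$, now put $m=\lceil N^{1/3}\rceil$, $b=\lfloor n/m\rfloor$ and $t=1/(8m)$. Then $t^2b$ is of order $1/L$. On the $j$th interval of $b$ symbols, with local coordinate $x$, let

$$nf(x)=\mu_j+t\big(1\{x\le s_j\}-s_j/b\big),$$

and let $nf=\mu_{m+1}$ on the leftover symbols. The levels $\mu_j$ decrease in steps of $2t$ and are normalized to total mass one. Let the $s_j$ be independent and uniform on $\{1,\dots,b\}$. They remain independent under the posterior.

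Suppose that interval $j$ contains $N_j$ observations, with empirical distribution function $\hat F_j$. Relative to a flat interval, the log likelihood of $s_j=s$ is

$$\frac t{\mu_j}N_j\big(\hat F_j(s)-s/b\big)+O(t^2N_j).$$

Its largest absolute value over $s$ has mean at most $C(t\sqrt{N/m}+t^2N/m)\le C$. So, with probability at least $1/2$, the posterior of $s_j$ is at least $c$ times the prior for at least half of the intervals. Condition on such data, and on the chart.

Within an interval, $\ln f$ is a constant plus a multiple, at least $ct$, of $1\{x\le s_j\}$. The triangular $b\times b$ matrix of ones has $i$th singular value at least $b/(\pi i)$. Hence, in each of these intervals, the posterior mean squared distance of $\ln f$ from any affine space of dimension $4m$ is at least $ct^2b/m$.

The posterior covariance of $\ln f$ is block diagonal, and at most $m/4$ intervals own more than $4m$ of its $m^2$ largest eigenvalues. So if $\dim H\le m^2$, the variable $\chi=\mathrm{dist}(\ln f,H)^2$ has posterior mean at least $ct^2b\ge c/L$.

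This variable is the squared norm of a fixed vector plus a sum of independent centered vectors, each of squared norm at most $C/L$. Therefore

$$E\chi^2\le C(E\chi)^2+(C/L)E\chi\le C(E\chi)^2.$$

The Paley-Zygmund inequality gives $P(\chi\ge c/L)\ge c$. For small $\epsilon$ this is compatible with (23) only if $Ck+2>m^2$. Hence $d_N(\epsilon)\ge cN^{2/3}$, and Theorem 1 completes the proof.
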